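\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\widetilde{\mathcal E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cost}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}

\title{A tractability threshold for the quantile hedging of path-dependent claims under a sublinear driver}
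\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of the payoff a randomised algorithm needs to compute, within $\eps$, the quantile hedging price of a bounded Lipschitz claim with $d$ fixing dates. The market is Brownian with constant coefficients. Its driver is a linear function plus $\kappa$ times a convex, positively homogeneous function which is non-linear in the strategy. For example, $\kappa$ may be the spread between borrowing and lending rates. For a success probability in $(0,1)$, we prove that the worst-case cost is polynomial in $d$ and $1/\eps$ if and only if $\kappa=O(\eps)$. When $\kappa/\eps$ is large and $d\ge1/\eps$, every algorithm needs at least $\eps^{-c\log(\kappa/\eps)}$ evaluations. The replication price of the same claims has polynomial cost as soon as $\kappa\le\eps^{\gamma}$ for some $\gamma>0$.
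\end{abstract}

\section{Introduction}

This paper is about the cost of computing the \emph{quantile hedging price}, the least capital from which a claim can be covered with a prescribed probability $p$. In a complete linear market, F\"ollmer and Leukert \cite{FL99} reduced the problem to the Neyman--Pearson lemma. The price is then the Legendre transform of an expectation, see also \cite{BET09,BBC16}, and plain Monte Carlo computes it in any dimension.

For non-linear markets, the price is characterised by a Backward Stochastic Differential Equation (BSDE) with weak terminal condition \cite{BER15}. B\'en\'ezet, Chassagneux and Reisinger \cite{BCR19} gave the first convergent scheme in this setting. It works on a spatial grid, and they point out that the dual method of the linear case does not carry over directly. The stochastic gradient method of \cite{BCY23} and the error bounds of \cite{BNP26} are for linear markets. On the other hand, non-linear \emph{replication} prices of European claims on a Brownian motion can be computed at polynomial cost in high dimension \cite{HJK19}, and small imperfections can be treated by expansion \cite{GP15}. It is natural to look for a method of either kind for quantile hedging. For path-dependent claims and the markets described below, we determine when a method of polynomial cost exists.

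Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\cF_t)$. The wealth obtained from a capital $y$ and a square-integrable predictable strategy $Z$ is
\[
Y_t=y-\int_0^tf(Y_s,Z_s)\ud s+\int_0^tZ_s\cdot\mathrm dW_s .
\]
We assume throughout:
\begin{enumerate}
\item[(A)] $f(y,z)=a_0y+b_0\cdot z+\kappa\varphi(y,z)$, where $\kappa\in[0,1]$ and $\varphi(y,z)=\max_{(a,b)\in\cK}(ay+b\cdot z)$. The set $\cK\subset\R\times\R^m$ is compact and convex, and contains two points $(a_\pm,b_\pm)$ with $b_+\ne b_-$.
\end{enumerate}

\begin{Example}
Take one Black--Scholes asset with volatility $\sigma$, a lending rate $r$ and a borrowing rate $R\in[r,r+1]$, as in \cite{BCR19}. Then (A) holds with $a_0=-r$, $\kappa=R-r$ and $\varphi(y,z)=(y-z/\sigma)^-$, and $-b_0$ is the risk premium.
\end{Example}

The quantile hedging price of a square-integrable claim $G\ge0$ is
\[
v(G,p):=\inf\{y:\ \exists Z,\ Y_T\ge0\text{ and }\P(Y_T\ge G)\ge p\}.
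\]
Let $\cE[\xi]$ be the initial value of the BSDE with driver $f$ and terminal value $\xi$. By \cite[Section 2]{BCY23}, for any Lipschitz driver,
\begin{equation}\label{eq:rep}
v(G,p)=\inf\{\cE[G\chi]:\ \chi\text{ is $\cF_T$-measurable},\ 0\le\chi\le1,\ \E[\chi]=p\}.
\end{equation}
In particular, $v(G,1)=\cE[G]$ is the replication price.

We consider the claims $G=g(W_{T/d},W_{2T/d},\dots,W_T)$ with $g\in\mathcal G_d$, the set of $[0,1]$-valued functions which are $1$-Lipschitz for the norm $\max_i|x_i|$. An \emph{algorithm} knows the market and evaluates $g$ at points of its choice, adaptively and at random. Its cost is the supremum over $\mathcal G_d$ of the expected number of evaluations. All other operations are free. We write $\cost_p(\eps,d,\kappa)$ for the infimum of the costs of the algorithms which, for every $g\in\mathcal G_d$, return $v(G,p)$ within $\eps$ with probability at least $3/4$.

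Our main result is a lower bound (Theorem \ref{th:lower}). If $p\in(0,1)$, $d\ge1/\eps$ and $\kappa/\eps$ exceeds a constant, then
\[
\cost_p(\eps,d,\kappa)\ge\eps^{-c\log(\kappa/\eps)} .
\]
We also give a nested Monte Carlo scheme whose cost is polynomial when $\kappa/\eps$ stays bounded (Theorem \ref{th:upper}). Ignoring the imperfection changes the price by $O(\kappa)$. So a polynomial algorithm can improve on this bound by any constant factor, but not by a factor tending to infinity. For $p=1$, in contrast, polynomial cost gives any fixed power of $\kappa$ (Proposition \ref{pr:repl}).

The lower bound is obtained in three steps.
\begin{enumerate}
\item On a binary tree, hedgeable and unhedgeable steps average value functions in two different ways. After $J$ nested averages, the choice of the outermost one still changes the value by $4^{-J}$.
\item We spread each average over many small steps. Finding out which average was used then takes $\eps^{-c}$ values from the next level, and these costs multiply over the $J$ levels.
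\item We reproduce both kinds of step in the market. Hedging the sign of a very short Brownian increment is almost free. Hedging the sign of a longer one costs more than it earns.
\end{enumerate}

The closest result we know is that of Braverman and Pasricha \cite{BP14}, whose oracle lower bound for compound options is exponential in the number of layers. There the nesting is written into the contract, whereas here it comes from the optimal choice of the success set. The negative results of \cite{SN05} on multistage programmes and of \cite{HN25} on multilevel Picard approximations concern particular methods.

Section \ref{se:lower} proves the lower bound. Section \ref{se:upper} gives the two Monte Carlo schemes and deduces the threshold. Two estimates used by these schemes are proved in the appendix.

\paragraph{Notations}
The constants $c,C>0$ depend only on $T,m,a_0,b_0,\cK$ and $p$, and may change from line to line. No exponent has been optimised. We write $\E_t=\E[\,\cdot\,|\cF_t]$ and, for $\xi\in L^2$, $\xi=\E[\xi]+\int_0^TZ^\xi_t\cdot\mathrm dW_t$. We use freely the comparison theorem and the $L^2$ estimates for Lipschitz BSDEs \cite{EPQ97}.

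The \emph{deflator} associated with bounded deterministic functions $(a_t,b_t)$ is defined by $\mathrm d\Gamma_t=\Gamma_t(a_t\ud t+b_t\cdot\mathrm dW_t)$, $\Gamma_0=1$. It\^o's formula and the homogeneity of $f$ give $\cE[\xi]=\tE[\Gamma_T\xi]$, where $\tE$ corresponds to the driver
\begin{equation}\label{eq:defl}
F_t(y,z):=f(y,z-b_ty)-a_ty-b_t\cdot(z-b_ty).
\end{equation}
The value of this BSDE at time $t$ is denoted by $\tE_t$.

\section{A lower bound for all algorithms}\label{se:lower}

This section is devoted to the following theorem.

\begin{Theorem}\label{th:lower}
Assume (A) and let $p\in(0,1)$. There are $c,C>0$ such that, whenever $0<\eps\le\kappa/C$ and $d\ge1/\eps$,
\[
\cost_p(\eps,d,\kappa)\ge\exp\big(c\log(\kappa/\eps)\log(1/\eps)\big).
\]
\end{Theorem}

\subsection{A control problem on a binary tree}\label{se:tree}

Fix an odd integer $M\ge3$ and an integer $J$ with $1-2^{-J}>p$. Set $n:=M^3$, $N:=2nJ$ and $\varpi:=p/(1-2^{-J})$. Let $s_0,\dots,s_N$ be independent signs, with $\P(s_0=1)=\varpi$ and the others symmetric. The steps $2,4,\dots,N$ are called \emph{frozen} and the others \emph{free}. For a $\{0,1\}$-valued function $\phi$ of the signs, let
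\begin{equation}\label{eq:Psi}
\Psi(x):=\max\E[\phi P_N],\qquad x\in[0,1].
\end{equation}
The maximum is over the $[0,1]$-valued martingales $(P_l)_{-1\le l\le N}$ in the filtration of the signs, with $P_{-1}=x$ and $P_l=P_{l-1}$ at every frozen step.

We now construct $\phi$. The steps $1,\dots,N$ are divided into $J$ blocks of length $2n$. A \emph{table} $\varsigma$ assigns a sign to every word of signs of length less than $2n$. Given a table, a \emph{type} $\beta\in\{0,1\}$ and a word $u\in\{-1,1\}^{2n}$, define the walk
\begin{equation}\label{eq:walk}
S_0(u):=0,\qquad S_i(u):=S_{i-1}(u)+\varsigma(u_1\dots u_{2i-\beta-1})\,u_{2i-\beta},\quad1\le i\le n .
\end{equation}
It moves at the frozen steps if $\beta=0$, and at the free steps if $\beta=1$. The \emph{output} $o(u)$ is $1$ if the walk, stopped on reaching $\pm M$, ends at a positive value, and $0$ otherwise. For any table and uniformly distributed $u$, $S(u)$ is a simple random walk. As $n$ is odd, $o(u)=1$ with probability exactly $1/2$.

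A \emph{node} of depth $j\le J$ is a concatenation of $j$ words of length $2n$. Each node $\nu$ of depth less than $J$ carries its own table. We choose the type of the root. Recursively, the type $\beta_{\nu u}$ is the output $o(u)$ computed with the type and the table of $\nu$. Finally,
\[
\phi:=\1_{\{s_0=1\}}\,\beta_{s_1\dots s_N}.
\]

\begin{Lemma}\label{le:value}
The function $\Psi$ is non-decreasing, $1$-Lipschitz, and depends only on the type of the root. The two possible values of $\Psi(p)$ differ by $\varpi4^{-J}$.
\end{Lemma}

\begin{proof}
1. The value functions of \eqref{eq:Psi} are concave and continuous on $[0,1]$, so they are determined by their conjugates $A^*(q):=\max_x(A(x)-qx)$. By dynamic programming, a frozen step takes the mean of the two next value functions. A free step $l\ge1$ takes the mean of their conjugates. Both operations return $A$ when applied to $(A,A)$.

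Let $A^\beta_0(x):=\beta x$, and define
\[
A^0_{j+1}:=\tfrac12(A^0_j+A^1_j),\qquad (A^1_{j+1})^*:=\tfrac12\big((A^0_j)^*+(A^1_j)^*\big).
\]
We claim that a node of type $\beta$ and depth $J-j$ has value function $A^\beta_j$. This is clear for $j=0$. Assume it for $j$, and consider a block issued from a node of depth $J-j-1$. Let $\pi$ be the conditional probability, given the signs already seen, that its output is $1$. It depends only on the position of the stopped walk and on the number of moves left. Hence it does not change at the steps where the walk does not move. By backward induction inside the block,
\begin{equation}\label{eq:inside}
\begin{aligned}
&\text{the value function is }(1-\pi)A^0_j+\pi A^1_j&&\text{if }\beta=0,\\
&\text{its conjugate is }(1-\pi)(A^0_j)^*+\pi(A^1_j)^*&&\text{if }\beta=1.
\end{aligned}
\end{equation}
The claim follows because $\pi=1/2$ at the start of the block.

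2. Let $j\ge1$ and $w:=2^{1-j}$. We show that $A^0_j$ interpolates the parabola $x-x^2/2$ linearly between the points of $w\mathbb Z\cap[0,1]$, and that $A^1_j$ is the minimum of the tangents at these points. This is true for $A^0_1(x)=x/2$ and $A^1_1(x)=\min(x,1/2)$. Assume it for $j$.

Both functions are affine on each half of a cell of the grid. At the midpoint of a cell, $A^0_j$ lies $w^2/8$ below the parabola and $A^1_j$ lies $w^2/8$ above it. Their mean is therefore the interpolant with mesh $w/2$.

Next, $A^0_j$ has the slopes $1-(i+\frac12)w$, each on an interval of length $w$. The function $A^1_j$ has the slopes $1-iw$ on intervals of length $w$, except for the slopes $1$ and $0$, where the length is $w/2$. Averaging conjugates merges the two lists of slopes in decreasing order and halves the lengths. All the functions vanish at $0$, so the result is the minimum of the tangents with mesh $w/2$.

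3. All slopes lie in $[0,1]$. The step $l=0$ thus gives $\Psi(x)=\varpi A^\beta_J(\min(x/\varpi,1))$, where $\beta$ is the type of the root. The point $p/\varpi=1-2^{-J}$ is the midpoint of a cell, and there $A^1_J-A^0_J=4^{-J}$.
\end{proof}

The polygons in step 2 are those of Archimedes' quadrature of the parabola. Their geometric convergence is also used in \cite{Y17}.

We next bound what can be gained by moving at the frozen steps. Fix an integer $1\le n_0\le n/2$. The first $n_0$ frozen steps of each block are called \emph{slow}.

\begin{Lemma}\label{le:robust}
Every $[0,1]$-valued martingale $(P_l)_{-1\le l\le N}$ in the filtration of the signs satisfies
\[
\E[\phi P_N]\le\Psi(P_{-1})+\frac3M\sum_{l\text{ slow}}\E|P_l-P_{l-1}|+\Big(\frac{JM^2}{n_0}\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
Evaluate the current value function at $P_l$. At a free step, this quantity does not increase in conditional mean. At a frozen step, write the two next value functions as $A\pm D$, where $A$ is the current one. By concavity of $A$,
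\[
\tfrac12(A+D)(x+z)+\tfrac12(A-D)(x-z)\le A(x)+\mathrm{Lip}(D)\,|z| .
\]
Since $A^1_j-A^0_j$ is $1$-Lipschitz, \eqref{eq:inside} gives $\mathrm{Lip}(D)\le|\Delta\pi_l|$, where $\Delta\pi_l$ is the increment of $\pi$ at this step. Hence
\[
\E[\phi P_N]\le\Psi(P_{-1})+\sum_{l\text{ frozen}}\E\big[|\Delta\pi_l|\,|P_l-P_{l-1}|\big].
\]
From any position, the walk is stopped after at most $M^2$ moves on average. So when the stopped walk is at $S$ with at least $n/2$ moves left, $|\pi-(S+M)/(2M)|\le2/M$. This gives $|\Delta\pi_l|\le3/M$ at slow steps.

In each block, $\pi$ is a $[0,1]$-valued martingale which is constant once the walk is stopped. The sum of $\E|\Delta\pi_l|^2$ over the remaining frozen steps of the block is thus at most $M^2/n_0$. We conclude by the Cauchy--Schwarz inequality, since $\sum_l\E|P_l-P_{l-1}|^2\le1$.
\end{proof}

\subsection{The cost of reading the tree}

From now on, the tables are independent and uniformly distributed. We first study a single block.

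\begin{Lemma}\label{le:block}
Let $1\le k<M/2$. Suppose that a deterministic adaptive strategy asks for the outputs at $k$ distinct words. The laws of the answers under the types $0$ and $1$ are at total variation distance at most $6k^2/M$.
\end{Lemma}

\begin{proof}
Let $\varsigma^0$ be a uniform table and $S^0$ the associated walk \eqref{eq:walk} of type $0$, not stopped. Set $o'(u):=1$ if $S^0(u)$ reaches $M-2k$ without having visited $-(M-2k)$, and $o'(u):=0$ otherwise. We run the strategy with the answers $o'$, and call $u^1,\dots,u^k$ the words it asks for.

1. We build a second table $\varsigma^1$. Say that $i\in\{1,\dots,n\}$ is \emph{new} for $u=u^t$ if $u_1\dots u_{2i-2}$ is not a prefix of any of $u^1,\dots,u^{t-1}$. The new indices are of the form $i>i_t$, with $i_1=0$. For each of them, set
\[
\varsigma^1(u_1\dots u_{2i-2}):=\varsigma^0(u_1\dots u_{2i-1})\,u_{2i-1}u_{2i}.
\]
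The word $u^t$ is determined by the entries of $\varsigma^0$ along the earlier words, and the entries on the right-hand side are not among these. So, given the past, the new entries of $\varsigma^1$ are independent and uniform. We fill in the other entries independently. Then $\varsigma^1$ is a uniform table.

Let $S^1$ be its walk of type $1$. Along $u^t$, the two walks have the same increments for $i>i_t$. For $i<i_t$, their values are those taken along an earlier word. The largest discrepancy therefore grows by at most $2$ with each word, and
\begin{equation}\label{eq:close}
|S^1_i(u^t)-S^0_i(u^t)|<2k\qquad\text{for all }i,t.
\end{equation}

2. Let $T_t$ be the first index at which $|S^0(u^t)|=M+2k$, and $T_t:=n$ if there is none. Set $R_t:=\max_{s\le t}T_s$ and $R_0:=0$. If $T_t<i_t$, then $T_t$ equals some earlier $T_s$. If $T_t\ge i_t\ge1$, the earlier word which shares the first $i_t-1$ moves has $T_s\ge i_t$. In all cases $R_t\le R_{t-1}+(T_t-i_t)^+$. The increments after $i_t$ are fresh, so $\E(T_t-i_t)^+\le(M+2k)^2\le4M^2$. Hence $\P(R_k=n)\le4k/M$.

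3. The function $o'$, and so all the words $u^t$, are determined by the entries which the walks use before reaching $\pm(M-2k)$. Given these entries, the others are independent and uniform. A simple random walk started at $M-2k$ reaches $-(M-2k)$ before $M+2k$ with probability $2k/M$. The probability that this, or the symmetric event, occurs along some $u^t$ is thus at most $2k^2/M$.

4. Outside the events of steps 2 and 3, each $S^0(u^t)$ either reaches $M+2k$ without having visited $-(M-2k)$, or does the symmetric thing. By \eqref{eq:close}, the outputs of both tables at $u^t$ then equal $o'(u^t)$. The strategy therefore receives the same answers from $\varsigma^0$ under type $0$ as from $\varsigma^1$ under type $1$.
\end{proof}

To multiply these costs over the levels, we use the sampling procedure of Gavinsky, Lee, Santha and Sanyal \cite{GLSS18}.

\begin{Proposition}\label{pr:tree}
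Let $k:=\lfloor M^{1/4}\rfloor$. Suppose that a randomised algorithm reads values of $\phi$ and, for each type of the root, finds this type with probability at least $3/4$. Then, for one of the types, it reads at least $\frac12(k/25)^J$ values on average.
\end{Proposition}

\begin{proof}
1. Let $\mathcal A$ be an algorithm which reads types of nodes of depth $j\ge1$, never the same one twice. We build an algorithm $\mathcal A'$ which reads only types of depth $j-1$. It runs $\mathcal A$. When $\mathcal A$ asks for $\beta_{\nu u}$, let $r_\beta$ be the conditional probability that $o(u)=1$ under type $\beta$, given the answers already supplied for children of $\nu$. We set $r_\beta:=0$ if these answers are impossible under $\beta$. Then $\mathcal A'$ draws a fresh uniform variable $V$ on $[0,1]$ and answers $\1_{\{V\le r_{\beta_\nu}\}}$. It reads $\beta_\nu$ only if $V$ falls between $r_0$ and $r_1$.

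Given the types of depth $j-1$, the tables of that depth are independent and uniform. So the simulated run of $\mathcal A$ has the correct law.

2. Fix $\nu$. Condition on the types of depth $j-1$, on the coins of $\mathcal A$, and on the uniform variables attached to the other nodes. This determines whether a first request is made at $\nu$. The requests at $\nu$ then follow a deterministic strategy, which we pad to length $k$ if necessary.

Let $P_\beta(\mathsf h)$ be the probability, under type $\beta$, of a history $\mathsf h$ of answers. Until $\beta_\nu$ is read, the answers are those generated under type $0$. The probability that it is first read at request $t\le k$ is therefore at most
\[
\sum_{\mathsf h}P_0(\mathsf h)|r_0-r_1|\le\sum_{\mathsf h}|P_0(\mathsf h)r_0-P_1(\mathsf h)r_1|+\sum_{\mathsf h}|P_1(\mathsf h)-P_0(\mathsf h)|\le\frac{24k^2}M .
\]
Here $\mathsf h$ ranges over the histories of length $t-1$, and we used Lemma \ref{le:block}. Let $N_\nu$ be the number of requests at $\nu$. Since $k^4\le M$,
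\[
\P(\beta_\nu\text{ is read})\le\frac{24}k\,\P(N_\nu\ge1)+\P(N_\nu>k)\le\frac{25}k\,\E[N_\nu].
\]
Summing over $\nu$, the expected cost of $\mathcal A'$ is at most $25/k$ times that of $\mathcal A$.

3. After $J$ such reductions, we have an algorithm which can only read the type of the root. It is correct with probability at least $3/4$ for both types, so it reads the root with probability at least $1/2$.
\end{proof}

\subsection{Embedding the tree in the market}\label{se:embed}

Let $d\ge1/\eps$ and $\theta:=(\eps/\kappa)^{1/100}$. We assume that $\theta$ is below a sufficiently small constant. As $\kappa\le1$, $\eps$ is then small too. Let $M$ be the largest odd integer not exceeding $\eps^{-1/24}$, and set
\[
J:=\lfloor\log_{16}(1/\theta)\rfloor,\quad n_0:=\lceil M^2\theta^{-3}\rceil,\quad\delta:=\kappa\theta^{17},\quad H:=\theta^{22}M^{-2},\quad h:=M^{-14}.
\]
Then $M\ge\theta^{-4}$, $J\le1/\theta$, $4^{-J}\ge\sqrt\theta$, $n_0\le n/2$, $N+1\le M^4$ and $2T/d\le h\le H$.

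Starting from time $0$, we place consecutive intervals $I_0,\dots,I_N$ whose endpoints are multiples of $T/d$. The length of $I_l$ is in $[H/2,H]$ if $l$ is slow, and in $[h/2,h]$ otherwise. Their union is an interval $[0,\tau]$ with $\tau\le3\theta^{18}$.

Let $e:=(b_+-b_-)/|b_+-b_-|$, and let $\Delta_l$ be the increment of $e\cdot W$ over $I_l$. We realise $s_l$ as the sign of $\Delta_l-x_l$, where $x_l:=0$ for $l\ge1$ and $x_0$ is such that $\P(s_0=1)=\varpi$. Then $\phi$ is $\cF_\tau$-measurable.

We now choose the deflator. On $[0,\tau]$, let $(a_t,b_t):=(a_0,b_0)+\frac\kappa2(a_++a_-,b_++b_-)$. On $(\tau,T]$, let $(a_t,b_t)$ be a maximiser $(a^*,b^*)$ of $a-|b|^2/2$ over $(a_0,b_0)+\kappa\cK$. This second choice corresponds to the growth-optimal portfolio \cite{CK92}.

\begin{Lemma}\label{le:market}
Let $c_0:=|b_+-b_-|/2$.
\begin{enumerate}
\item[(i)] The map $\xi\mapsto\tE[\xi]-\E[\xi]$ is $C\kappa$-Lipschitz on $L^2$.
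\item[(ii)] If $0\le\xi\le1$, then $\xi':=\tE_\tau[\xi]$ satisfies $\E_\tau[\xi]\le\xi'\le1$ and $\tE[\xi']=\tE[\xi]$.
\item[(iii)] If $0\le\xi\le1$ and $\xi$ is $\cF_\tau$-measurable, then
\[
c_0\kappa\,\E\int_0^\tau|e\cdot Z^\xi_t|\ud t-C\kappa\tau\le\tE[\xi]-\E[\xi]\le C\kappa\,\E\int_0^\tau|Z^\xi_t|\ud t+C\kappa\tau .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $(a_t,b_t)\in(a_0,b_0)+\kappa\cK$, the driver \eqref{eq:defl} is non-negative and $C\kappa$-Lipschitz. If $(Y,Z)$ is the solution with terminal value $\xi$, then $\tE[\xi]-\E[\xi]=\E\int_0^TF_t(Y_t,Z_t)\ud t$. This gives (i).

The first-order condition at $(a^*,b^*)$ reads $f(1,-b^*)=a^*-|b^*|^2$. So $F_t(y,0)=0$ for $t>\tau$ and $y\ge0$. Hence the solution with a non-negative $\cF_\tau$-measurable terminal value is constant on $[\tau,T]$. With the comparison theorem, this gives (ii).

For $t\le\tau$, the two points $(a_\pm,b_\pm)$ yield
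\[
\kappa(c_0|e\cdot z|-C|y|)\le F_t(y,z)\le C\kappa(|y|+|z|).
\]
In case (iii), let $U:=\int_0^\tau F_t(Y_t,Z_t)\ud t$. Then $\tE[\xi]-\E[\xi]=\E[U]$ and $\|U\|_2\le C\sqrt\tau$. As $Z-Z^\xi=Z^U$, we have $\E\int_0^\tau|Z_t-Z_t^\xi|\ud t\le C\tau$. Also $\E\int_0^\tau|Y_t|\ud t\le C\tau$, and (iii) follows.
\end{proof}

Define
\[
\widehat G:=\min(\Gamma_T^{-1},\theta^{-1})\,(1-\delta\phi),\qquad\zeta:=\min(1,\Gamma_T/\theta),\qquad v_0:=p-\E[1-\zeta].
\]
Thus $\Gamma_T\widehat G=\zeta(1-\delta\phi)$, and $v_0$ does not depend on $\phi$.

\begin{Proposition}\label{pr:embed}
For both types of the root and all tables, $|v(\widehat G,p)-v_0+\delta\Psi(p)|\le C\delta\theta$.
\end{Proposition}

\begin{proof}
We use repeatedly that $\kappa\theta^{18}=\delta\theta$.

1. \emph{Upper bound.} Let $P$ be the terminal value of an optimal martingale for $\Psi(p)$. Slow steps are frozen, so $Z^P$ vanishes on their intervals. For $\xi_1:=(1-\delta\phi)P$, the Cauchy--Schwarz inequality then gives
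\[
\E\int_0^\tau|Z_t^{\xi_1}|\ud t\le\sqrt{(N+1)h}+\delta\sqrt\tau\le\theta^{18}+C\delta\theta .
\]
By Lemma \ref{le:market}(iii), $\tE[\xi_1]-\E[\xi_1]\le C\delta\theta$.

The event $B:=\{\Gamma_T<\theta\}$ has probability at most $C\theta^{36}$. Choose $\rho\in[1-\P(B)/p,1]$ such that $\chi:=\1_B+\rho P\1_{B^c}$ has mean $p$. Then $\E[\zeta\chi]=v_0$ and $\|\zeta\chi-P\|_2\le C\theta^{18}$. So $\xi:=\zeta(1-\delta\phi)\chi$ satisfies
\[
\E[\xi]\le v_0-\delta\Psi(p)+C\delta\theta\qquad\text{and}\qquad\|\xi-\xi_1\|_2\le C\theta^{18}.
\]
Lemma \ref{le:market}(i) gives $\tE[\xi]-\E[\xi]\le C\delta\theta$. We conclude because $v(\widehat G,p)\le\tE[\xi]$ by \eqref{eq:rep}.

2. Let $\xi'$ be $\cF_\tau$-measurable with values in $[0,1]$, and let $L:=c_0\kappa/\delta=c_0\theta^{-17}$. We show that
\begin{equation}\label{eq:gain}
\E[\phi\xi']\le\Psi(\E[\xi'])+L\,\E\int_0^\tau|e\cdot Z^{\xi'}_t|\ud t+C\theta .
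\end{equation}
We apply Lemma \ref{le:robust} to $P_l:=\E[\xi'|s_0,\dots,s_l]$. Its last term is at most $\theta$.

For a slow step, write $s_l=\int_{I_l}\psi_t\,e\cdot\mathrm dW_t$. Here $\psi_t$ is twice the centred Gaussian density with variance $r$, evaluated at the current increment, where $r$ is the time left in $I_l$. Hence $0\le\psi_t\le r^{-1/2}$ and $\E[\psi_t]\le|I_l|^{-1/2}$. With $L':=LM/3$, this gives
\[
\E\int_{I_l}\big((\psi_t-L')^+\big)^2\ud t\le|I_l|^{-1/2}\int_0^{1/L'^2}r^{-1/2}\ud r\le\frac C{LM\sqrt H}\le C\theta^6 .
\]
Since $|P_l-P_{l-1}|=|\E[\xi's_l|s_0,\dots,s_{l-1}]|$, we have $\E|P_l-P_{l-1}|\le\E\int_{I_l}\psi_t|e\cdot Z^{\xi'}_t|\ud t$. We bound $\psi_t$ by $L'+(\psi_t-L')^+$ and use $\E\int_0^\tau|Z_t^{\xi'}|^2\ud t\le1$ to get
\[
\frac3M\sum_{l\text{ slow}}\E|P_l-P_{l-1}|\le L\,\E\int_0^\tau|e\cdot Z^{\xi'}_t|\ud t+C\Big(\frac{Jn_0\theta^6}{M^2}\Big)^{1/2}.
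\]
As $Jn_0/M^2\le2\theta^{-4}$, this proves \eqref{eq:gain}.

3. \emph{Lower bound.} Let $\chi$ be as in \eqref{eq:rep}. Set $\xi:=\zeta(1-\delta\phi)\chi$, $\xi':=\tE_\tau[\xi]$ and $D:=\E[\xi'-\xi]\ge0$. By Lemma \ref{le:market}(ii),
\[
\E[\xi]=p-\E[(1-\zeta)\chi]-\delta\E[\phi\zeta\chi]\ge v_0-\delta\E[\phi\xi']-\delta^2 .
\]
Since $\E[\xi]\le p$, Lemma \ref{le:value} gives $\Psi(\E[\xi'])\le\Psi(p)+D$. We now combine Lemma \ref{le:market}(iii) with \eqref{eq:gain}. The integrals of $|e\cdot Z^{\xi'}|$ cancel because $\delta L=c_0\kappa$, and
\[
\tE[\xi]=\tE[\xi']\ge v_0-\delta\Psi(p)+(1-\delta)D-C\delta\theta .
\]
It remains to drop the term $(1-\delta)D\ge0$ and take the infimum over $\chi$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

We keep the parameters of Section \ref{se:embed}.

1. We turn $\widehat G$ into a claim of the class $\mathcal G_d$. Set
\[
\upsilon:=\min\big(1,M^{12}\min_l|\Delta_l-x_l|\big),\qquad\lambda:=\theta^2\min(1,\sqrt\eps/\kappa),
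\]
\[
G:=\lambda\min(\Gamma_T^{-1},\theta^{-1})\,(1-\delta\phi\upsilon).
\]
As $\log\Gamma_T$ is affine in $(W_\tau,W_T)$, the claim $G$ is a function $g$ of the fixings, with $0\le g\le\theta$. The factor $\upsilon$ vanishes wherever one of the signs changes, so $\phi\upsilon$ is $2M^{12}$-Lipschitz. Using $M^{12}\le\eps^{-1/2}$, we find
\[
\mathrm{Lip}(g)\le\lambda\theta^{-1}(C+2\delta M^{12})\le C\theta\le1 .
\]
Hence $g\in\mathcal G_d$. Each evaluation of $g$ can be answered by reading at most one value of $\phi$.

2. We have $\P(\upsilon<1)\le C(N+1)M^{-12}h^{-1/2}\le C/M\le C\theta^4$. By \eqref{eq:rep}, the homogeneity and $L^2$-Lipschitz continuity of $\tE$, and Proposition \ref{pr:embed},
\[
|v(G,p)-\lambda v_0+\lambda\delta\Psi(p)|\le C\lambda\delta\theta .
\]
By Lemma \ref{le:value}, the two possible values of $\lambda\delta\Psi(p)$ differ by at least $p\lambda\delta\sqrt\theta$. Moreover,
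\[
\lambda\delta=\theta^{19}\min(\kappa,\sqrt\eps)\ge\theta^{19}\sqrt{\kappa\eps}=\theta^{-31}\eps .
\]
For small $\theta$, any $\eps$-approximation of $v(G,p)$ therefore reveals the type of the root.

3. Proposition \ref{pr:tree} now gives
\[
\cost_p(\eps,d,\kappa)\ge\tfrac12\big(\lfloor M^{1/4}\rfloor/25\big)^J\ge\eps^{-J/100}.
\]
The theorem follows since $J\ge c\log(\kappa/\eps)$.\qed

\begin{Remark}
For fixed $\kappa>0$, the bound extends to European claims on degenerate diffusions with Lipschitz coefficients, which are allowed in \cite{BCR19}. Let $d:=\lceil1/\eps\rceil$ and $\varrho:=\eps^4$. Starting from $0$, let
\[
\mathrm dX^0_t=\mathrm dt,\qquad\mathrm dX^i_t=\min\big(\varrho,(iT/d-X^0_t)^+\big)\ud W_t,\quad1\le i\le d .
\]
For small $\eps$, these coefficients are Lipschitz uniformly in $d$, and $\E\max_i|X^i_T/\varrho-W_{iT/d}|^2\le Cd\varrho$. The $1$-Lipschitz European claim $\varrho\,g(X^1_T/\varrho,\dots,X^d_T/\varrho)$ thus has price $\varrho\,(v(G,p)+O(\eps^{3/2}))$. Computing it within $\eps^5/2$ takes at least $\cost_p(\eps,d,\kappa)$ evaluations in the worst case.
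\end{Remark}

\section{Nested Monte Carlo schemes and the threshold}\label{se:upper}

We prove two upper bounds.

\begin{Theorem}\label{th:upper}
Assume (A) and let $p\in(0,1)$. For every $\Lambda\ge1$ there is $C_\Lambda$ such that, for all $d\ge1$, $\eps\le1/C_\Lambda$ and $\kappa\le\Lambda\eps$,
\[
\cost_p(\eps,d,\kappa)\le C_\Lambda\,d^{C_\Lambda}\eps^{-4}.
\]
\end{Theorem}

\begin{Proposition}[Replication]\label{pr:repl}
Assume (A). There are $C_0,C$ such that, if $j\ge1$ is an integer with $(C_0\kappa/\sqrt j)^j\le\eps\le1/2$, then $\cost_1(\eps,d,\kappa)\le\eps^{-Cj}$ for all $d\ge1$.
\end{Proposition}

In this section, $N$ is the number of steps of a uniform grid $t_l=lh$, $h=T/N$, and $\Delta W_l:=W_{t_{l+1}}-W_{t_l}$. For a square-integrable functional $\xi$ of the path, let
\[
\mathsf D_l\xi:=\E_{t_l}\big[\xi\,(1,\Delta W_l/h)\big]\in\R\times\R^m .
\]
We estimate this quantity as follows. Draw $N^4$ Brownian paths, once and for all. Given a path up to $t_l$, extend it with the increments of each sample after $t_l$. Let $\widehat{\mathsf D}_l\xi$ be the average of $\xi\,(1,\Delta W_l\1_{\{|\Delta W_l|\le1\}}/h)$ over these extensions.

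Once the samples are drawn, $\widehat{\mathsf D}_l\xi$ is an ordinary $\cF_{t_l}$-measurable functional, so the construction can be iterated with new samples. Evaluating it along one path, for all $l$, takes $N^5$ evaluations of $\xi$. Its error is bounded in Lemma \ref{le:mc}.

\subsection{Proof of Theorem \ref{th:upper}}

We apply the Frank--Wolfe method \cite{FW56} to a smoothed dual problem. Let $\eta:=\eps/11$.

1. Take the deflator associated with $(a_0,b_0)$, and let $\widetilde G:=\Gamma_TG$. The driver \eqref{eq:defl} is $\kappa$ times the support function of $\widetilde\cK:=\{(a-b\cdot b_0,b):(a,b)\in\cK\}$. For a predictable $\widetilde\cK$-valued process $\gamma=(a,b)$ and $\xi\in L^2$, set
\[
Q^\gamma:=\int_0^Ta_t\ud t+\int_0^Tb_t\cdot\mathrm dW_t,\qquad\Theta^\xi_t:=(\E_t[\xi],Z^\xi_t),\qquad\cR(\xi):=\max_\gamma\E[\xi Q^\gamma].
\]
We have $\E[\xi Q^\gamma]=\E\int_0^T\gamma_t\cdot\Theta^\xi_t\ud t$. The solution of the BSDE is within $C\kappa\|\xi\|_2$ of $\Theta^\xi$ in $L^2(\mathrm dt\otimes\mathrm d\P)$. Therefore $|\tE[\xi]-\E[\xi]-\kappa\cR(\xi)|\le C\kappa^2\|\xi\|_2$. Let
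\[
w(q):=\inf_{0\le\chi\le1}\big\{\E[(\widetilde G-q)\chi]+\kappa\cR(\widetilde G\chi)\big\}.
\]
By \eqref{eq:rep}, $v(G,\cdot)$ is convex, non-decreasing and $[0,C]$-valued. So it has a subgradient at $p$ in $[0,C/(1-p)]$. Let $\mathcal Q$ be a grid of this interval with mesh $\eta$. For small $\eps$,
\begin{equation}\label{eq:legendre}
\Big|v(G,p)-\max_{q\in\mathcal Q}\big(qp+w(q)\big)\Big|\le\eta+C\kappa^2\le2\eta .
\end{equation}

2. Fix $q\in\mathcal Q$. The function $\omega(x):=\min_{0\le r\le1}(rx+\eta r^2/2)$ is concave. Its derivative is the minimiser, which is $1/\eta$-Lipschitz in $x$. Set
\[
U^\gamma:=\widetilde G(1+\kappa Q^\gamma)-q,\qquad\cJ(\gamma):=\E[\omega(U^\gamma)],\qquad\xi^\gamma:=\widetilde G\,\omega'(U^\gamma).
\]
Taking $r=\chi$ in the definition of $\omega$, and $\chi=\omega'(U^\gamma)$ in that of $w$, we obtain
\begin{equation}\label{eq:gap}
-\eta/2\le w(q)-\cJ(\gamma)\le\kappa\big(\cR(\xi^\gamma)-\E[\xi^\gamma Q^\gamma]\big)\le C\kappa .
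\end{equation}
Suppose that $\hat\gamma$ satisfies $\E[\xi^\gamma Q^{\hat\gamma}]\ge\cR(\xi^\gamma)-\varrho$, and let $\gamma':=(1-\alpha)\gamma+\alpha\hat\gamma$ with $\alpha\in(0,1)$. Taylor's formula for $\omega$ and \eqref{eq:gap} give
\begin{equation}\label{eq:fw}
w(q)-\cJ(\gamma')\le(1-\alpha)\big(w(q)-\cJ(\gamma)\big)+\alpha\kappa\varrho+C\alpha^2\kappa^2/\eta .
\end{equation}

3. Let $K\ge4$ be a perfect square and $N_i:=dK^i$. We start from a constant $\gamma^0\in\widetilde\cK$. Suppose that $\gamma^i$ is piecewise constant on the grid with $N_i$ steps, and depends only on the values of $W$ on that grid. On the $l$-th interval of the grid with $N_{i+1}$ steps, let $\hat\gamma$ be a measurable choice of a point of $\widetilde\cK$ maximising the scalar product with $\widehat{\mathsf D}_l\xi^{\gamma^i}$. Set $\gamma^{i+1}:=(1-\alpha)\gamma^i+\alpha\hat\gamma$.

The error $\varrho$ of $\hat\gamma$ is at most $C$ times the $L^1(\mathrm dt\otimes\mathrm d\P)$ distance between $\Theta^{\xi^{\gamma^i}}$ and its estimate. By Lemmas \ref{le:mc} and \ref{le:reg}, its mean over the samples is at most $CK^{-1/4}$. By \eqref{eq:fw}, the mean of $w(q)-\cJ(\gamma^I)$ after $I$ steps is at most
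\[
C\kappa\big((1-\alpha)^I+K^{-1/4}+\alpha\kappa/\eta\big).
\]
Since $\kappa\le11\Lambda\eta$, this is at most $\eta/2$ for some $\alpha,K,I$ which do not depend on $\eps$, $d$ or $\kappa$.

4. For each $q\in\mathcal Q$, we estimate $\cJ(\gamma^I)$ with $C\eps^{-3}$ new paths. By Chebyshev's inequality, all these estimates are within $\eta$ with probability at least $7/8$. We return the maximum over $\mathcal Q$ of $qp$ plus the estimate.

By \eqref{eq:gap}, $w(q)+\eta/2-\cJ(\gamma^I)$ is non-negative for every $q$. At a maximiser in \eqref{eq:legendre}, it is at most $8\eta$ with probability at least $7/8$, by Markov's inequality. So the error is at most $11\eta=\eps$ with probability at least $3/4$. The number of evaluations is at most $C\eps^{-4}\prod_{i=1}^I(1+N_i^5)\le C_\Lambda d^{5I}\eps^{-4}$.\qed

\subsection{Proof of Proposition \ref{pr:repl}}

We use the forward Picard scheme of \cite{BD07}. The speed $j^{-j/2}$ of Picard iterations is studied in \cite{HKN21}. We may take $j$ minimal, so that $j\le C\log(1/\eps)$. By Girsanov's theorem and discounting, we may assume that $a_0=0$ and $b_0=0$, with a payoff that is still bounded and Lipschitz.

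1. For a square-integrable predictable $\R\times\R^m$-valued process $\Theta$, let $\xi_l:=G+\kappa\int_{t_l}^T\varphi(\Theta_t)\ud t$. Define $\mathcal P\Theta:=\mathsf D_l\xi_l$ on $(t_l,t_{l+1}]$. If $(Y,Z)$ solves the BSDE with terminal value $G$ and driver $\kappa\varphi(\Theta_t)$, then
\[
\mathsf D_l\xi_l=\Big(Y_{t_l},\ h^{-1}\E_{t_l}\int_{t_l}^{t_{l+1}}Z_t\ud t\Big).
\]
Set $\|\Theta\|^2:=\E\int_0^Te^{jt}|\Theta_t|^2\ud t$. For two inputs, It\^o's formula gives
\[
e^{jt}\E|Y_t-Y_t'|^2+\E\int_t^Te^{js}|Z_s-Z_s'|^2\ud s\le C\kappa^2j^{-1}\|\Theta-\Theta'\|^2 .
\]
So, if $N\ge j$, the map $\mathcal P$ is Lipschitz with constant $C_1\kappa/\sqrt j$. We take $C_0\ge2C_1$, so that this constant is at most $1/2$.

2. Let $\Theta^*$ solve the BSDE with driver $\kappa\varphi$ and terminal value $G$. We use Zhang's $L^2$-regularity theorem \cite{Z04}. For a Lipschitz driver and a terminal functional which is Lipschitz for the uniform norm, it gives $\E\int_0^T|\Theta^*_t-(\mathcal P\Theta^*)_t|^2\ud t\le C/N$. The constant does not depend on $d$.

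3. Let $\Theta^0:=0$. Define $\Theta^{i+1}$ like $\mathcal P\Theta^i$, with $\widehat{\mathsf D}_l$ in place of $\mathsf D_l$. Let $e_i:=\|\Theta^i-\Theta^*\|$, where the expectation includes the samples. Then $e_0\le Ce^{jT/2}$ and, by Lemma \ref{le:mc},
\[
e_{i+1}\le C_1\kappa j^{-1/2}e_i+Ce^{jT/2}N^{-1/2}(1+e_i).
\]
Take $N:=\lceil C_2^j\eps^{-2}\rceil$ with $C_2$ large. By induction $e_i\le\max(e_0,1)$, and so
\[
e_j\le Ce^{jT/2}(C_1\kappa/\sqrt j)^j+Ce^{jT}N^{-1/2}.
\]
This is at most any prescribed multiple of $\eps$ when $C_0$ and $C_2$ are large enough. The price is $\E[G+\kappa\int_0^T\varphi(\Theta_t^*)\ud t]$. We replace $\Theta^*$ by $\Theta^j$ and average over $C\eps^{-2}$ new paths. Chebyshev's inequality gives the required accuracy. The cost is at most $C\eps^{-2}(1+N^5)^j\le\eps^{-Cj}$.\qed

\medskip
Putting the three bounds together locates the threshold.

\begin{Corollary}
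Assume (A) and let $\eps\mapsto\kappa(\eps)\in[0,1]$ be any function. Call the level $p$ \emph{tractable} if there is $A$ such that $\cost_p(\eps,d,\kappa(\eps))\le(d/\eps)^A$ for all $d$ and all small $\eps$.
\begin{enumerate}
\item[(i)] A level $p\in(0,1)$ is tractable if and only if $\limsup_{\eps\to0}\kappa(\eps)/\eps<\infty$.
\item[(ii)] The level $p=1$ is tractable if $\kappa(\eps)\le\eps^\gamma$ for some $\gamma>0$.
\item[(iii)] For fixed $\kappa>0$ and $p\in(0,1)$, all small $\eps$ and all $d\ge1/\eps$,
\[
\log\cost_p(\eps,d,\kappa)\ge c\log^2(1/\eps),\qquad\log\cost_1(\eps,d,\kappa)\le C\,\frac{\log^2(1/\eps)}{\log\log(1/\eps)} .
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (i) follows from Theorem \ref{th:upper} and from Theorem \ref{th:lower} with $d=\lceil1/\eps\rceil$. For (ii), take $j=\lceil2/\gamma\rceil$ in Proposition \ref{pr:repl}. For (iii), use Theorem \ref{th:lower} and take $j=\lceil3\log(1/\eps)/\log\log(1/\eps)\rceil$.
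\end{proof}

\section{Conclusions}

For bounded Lipschitz claims with many fixing dates and drivers satisfying (A), quantile hedging has polynomial worst-case cost exactly when the imperfection is at most of the order of the tolerance. With a fixed positive spread between borrowing and lending rates, it cannot be done at polynomial cost, and its cost exceeds every fixed power of the cost of replication.

Several questions are left open. We have not proved an upper bound matching $\exp(c\log^2(1/\eps))$ for fixed $\kappa$. The lower bound says nothing about a particular payoff, nor about European claims in a uniformly elliptic model. Drivers that are not convex or not positively homogeneous are not covered.

\section{Appendix}

We use the notation of Section \ref{se:upper}.

\begin{Lemma}\label{le:mc}
We have $\|\widehat{\mathsf D}_l\xi-\mathsf D_l\xi\|_2\le C\|\xi\|_2/N$, where the first norm is taken over the path and the samples.
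\end{Lemma}

\begin{proof}
By the conditional Cauchy--Schwarz inequality, the bias due to the truncation has norm at most $\|\xi\|_2(\E|\Delta W_l|^8)^{1/2}/h\le Ch\|\xi\|_2$. Given the path up to $t_l$, the $N^4$ terms of the average are independent and identically distributed. The mean conditional variance is thus at most $(1+h^{-2})\|\xi\|_2^2/N^4$.
\end{proof}

\begin{Lemma}\label{le:reg}
Let $\xi\in L^2$ depend only on the values of $W$ on a uniform grid. Let $(t_l)$ be obtained by dividing each of its intervals into $K$ equal parts, where $K\ge4$ is a perfect square. Then
\[
\sum_l\E\int_{t_l}^{t_{l+1}}|\Theta^\xi_t-\mathsf D_l\xi|\ud t\le CK^{-1/4}\|\xi\|_2 .
\]
\end{Lemma}

\begin{proof}
Let $[s,s')$ be an interval of the original grid. Given $\cF_s$, $\E_t[\xi]$ is a space-time harmonic function of $(t,W_t)$ on this interval, and $Z^\xi_t$ is its gradient. So $\Theta^\xi$ is a martingale on $[s,s')$, and $\mathsf D_l\xi=\Theta^\xi_{t_l}$. The function $z(t):=\E|\Theta^\xi_t|^2$ is non-decreasing there, and $\E|\Theta^\xi_t-\Theta^\xi_{t_l}|^2=z(t)-z(t_l)$ for $t\ge t_l$.

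Let $t_*:=s'-\sqrt K\,h$. The integral of the mean square error over $[s,t_*]$ is at most
\[
h\,z(t_*)\le K^{-1/2}\int_s^{s'}z(t)\ud t .
\]
The intervals $[t_*,s')$ have total length $TK^{-1/2}$, and on them the mean square error is at most $z(t)$. We apply the Cauchy--Schwarz inequality to each of these two parts, and use $\int_0^Tz(t)\ud t\le C\|\xi\|_2^2$.
\end{proof}

\end{document}
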